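\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wg}{\widehat g}
\newcommand{\wl}{\widehat\lambda}
\newcommand{\wt}{\widehat\theta}
\newcommand{\tn}{\widetilde n}
\newenvironment{res}[1]{\par\medskip\noindent\textbf{#1.}\ \slshape}{\par\medskip}
\newcommand{\rem}[1]{\par\medskip\noindent\textbf{Remark #1.}}
\newcommand{\pf}[1]{\par\medskip\noindent\textsc{#1.}}
\newcommand{\fin}{\hfill$\square$\par\medskip}

\begin{document}

\title{Minimax rates for robust marginal location in H\"older regression models with data missing at random}
\author{Claude}
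\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a marginal $M$-location parameter can be estimated when the responses and some covariates are missing at random, no parametric model is assumed, and a fraction $\eps$ of the records are outliers. The score is bounded, odd and monotone with a fixed scale, which covers the median. The propensity and the density of the $k$ always observed covariates are bounded away from zero and $\beta$-H\"older. The conditional mean of the score is $\alpha$-H\"older. Put $s=\alpha+\beta$ and assume that $\alpha\le\beta$ or $s\ge k/2$. We prove that the minimax risk in Huber's gross-error model has exact order
$$\rho_n+\eps+\Big(\frac{\eps}{n\log n}\Big)^{s/(s+k)},\qquad \rho_n=\max\{n^{-1/2},n^{-2s/(2s+k)}\}.$$
The last term disappears if only the responses are contaminated. It loses its logarithm if the outliers are placed after inspecting the sample. Thus, for $s<k/2$, the risk can exceed the clean risk plus the unavoidable bias by a power of $n$, and far fewer than $\sqrt n$ outliers destroy the optimal rate. The estimators do not use $\eps$. The lower bounds hold for all $\alpha$ and $\beta$, even with standard normal regression errors.
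\end{abstract}

\section{Introduction}

Consider a response $y$ and a vector of covariates $\bx$ related by
\begin{equation}\label{model}
y=\mu(\bx)+e,
\end{equation}
with $e$ independent of $\bx$. The target is a location parameter $\theta$ of the marginal distribution of $y$. As in Bianco, Boente, Gonz\'alez--Manteiga and P\'erez--Gonz\'alez (2020), the covariates split as $\bx=(\bz,\bx^{(m)})$. The part $\bz\in\mathbb R^k$ is always available, while $(y,\bx^{(m)})$ is recorded only when an indicator $\delta$ equals one. The data are missing at random, that is,
\begin{equation}\label{mar}
\prob(\delta=1\mid y,\bx)=p(\bz).
\end{equation}

An estimator of $\theta$ can fail because a working model for $\mu$ or $p$ is wrong, or because the sample contains outliers. Sued and Yohai (2013) handle outliers under a parametric regression. Molina \textsl{et al.} (2017), Cantoni and de Luna (2018) and Harada and Fujisawa (2021) obtain resistant estimators that need only one of two working models to be right. Bianco \textsl{et al.} (2020) combine a bounded score with kernel smoothing and obtain consistency without a correct parametric model. Their protection is aimed at atypical responses. Outliers in the covariates of the propensity are explicitly set aside, both there and in Molina \textsl{et al.} (2017). This leaves a basic question: how well can $\theta$ be estimated when no parametric model is trusted and any part of a record may be wrong?

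There is a natural guess. Let $\alpha$ and $\beta$ be the smoothness of the regression and of the propensity, and let $s=\alpha+\beta$. For clean binary responses and a smooth enough design, Robins \textsl{et al.} (2009, 2017) showed that the optimal rate for the mean is
$$\rho_n=\max\{n^{-1/2},\,n^{-2s/(2s+k)}\}.$$
Its dependence on the sum $s$ alone is the nonparametric form of double protection. In the gross-error model of Huber (1964), a fraction $\eps$ of outliers causes an unavoidable bias of order $\eps$. The general lower bound of Chen \textsl{et al.} (2018) combines these two effects into $\rho_n+\eps$, and a bounded score suggests that nothing more is lost.

We show that this guess is right for independent outliers in the responses and wrong for general outliers. Under assumptions \textbf{A1} to \textbf{A3} below, with $\alpha\le\beta$ or $s\ge k/2$, the minimax risk in Huber's model has order
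$$\rho_n+\eps+\{\eps/(n\log n)\}^{s/(s+k)}.$$
The third term matters only when $s<k/2$, as happens for Lipschitz functions of five or more covariates. Its origin is as follows. To reach accuracy $K^{-s/k}$ one must divide the covariate space into $K\gg n$ cells, and the information then lies in about $n^2/K$ pairs of records that share a cell. Forging a fraction $K^{-s/k}$ of these pairs erases the signal. It turns out that independent outliers can forge pairs undetectably at a cost of order $\log n$ outliers per pair, and at no smaller cost. Solving $n\eps=(n^2/K)K^{-s/k}\log n$ gives the rate.

The closest earlier results concern testing. Canonne \textsl{et al.} (2022) found the corresponding balance in tolerant testing of discrete distributions, with upper and lower bounds that differ by a logarithm; see also Kania \textsl{et al.} (2025). Acharya \textsl{et al.} (2021) study discrete testing when records are replaced, and Canonne \textsl{et al.} (2023) separate two kinds of contamination in Gaussian mean testing. Our lower bound matches moments of Poisson mixtures, as in Wu and Yang (2016), but does so for random measures. Our estimator starts from the projected functional and the $U$-statistic expansions of Robins \textsl{et al.} (2017), which build on Birg\'e and Massart (1995) and Kerkyacharian and Picard (1996). The new device is a Laguerre polynomial weight on crowded cells, which gives the exact logarithmic factor. Related Bessel smoothing of Poisson series was used for species estimation by Orlitsky \textsl{et al.} (2016).

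Section 2 fixes the model and the contamination schemes. The rates are stated in Section 3 and the estimator is built in Section 4. Section 5 lists what remains open. The Appendix contains the proofs.

\section{Notation and preliminaries}

Let $\psi$ be odd, nondecreasing and not identically zero, with $|\psi|\le1$. A fixed scale is absorbed in $\psi$. The sign function gives the median. Put
$$\lambda(a)=\E\psi(y-a),\qquad r_a(\bz)=\E\{\psi(y-a)\mid\bz\}.$$
We write $\|\cdot\|_\sigma$ for the H\"older norm of order $\sigma$ on $[0,1]^k$. It controls the derivatives up to order $\lceil\sigma\rceil-1$ and the H\"older constant, with exponent $\sigma-\lceil\sigma\rceil+1$, of the highest ones. For constants $0<c_0<1<C_0$, consider the following assumptions.
\begin{itemize}
\item[\textbf{A1}] $\bz$ has a density $f$ on $[0,1]^k$, with $f\ge c_0$ and $p\ge c_0$.
\item[\textbf{A2}] $\|f\|_\beta\le C_0$, $\|p\|_\beta\le C_0$ and $\|r_a\|_\alpha\le C_0$ for all $|a|\le1$.
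\item[\textbf{A3}] There is $\theta\in[-1,1]$ such that $(\theta-a)\lambda(a)\ge c_0(\theta-a)^2$ for all $|a|\le1$.
\end{itemize}
The point $\theta$ in \textbf{A3} is unique and is the $M$-location of $y$. A record is $o=(\bz,\delta,\delta y,\delta\bx^{(m)})$. Let $\cP$ be the set of laws $P$ of $o$ arising from \eqref{model}, \eqref{mar} and \textbf{A1} to \textbf{A3}. We consider three ways of contaminating $n$ records.
\begin{itemize}
\item[\textbf{G}] \textsl{Gross errors.} The records are i.i.d.\ with law $Q=(1-\eps)P+\eps H$, where $H$ is arbitrary.
\item[\textbf{V}] \textsl{Vertical outliers.} As in \textbf{G}, but $(\bz,\delta)$ has the same law under $H$ as under $P$.
\item[\textbf{R}] \textsl{Replacement.} An i.i.d.\ sample from $P$ is inspected and at most $\eps n$ records are changed.
\end{itemize}
For $X\in\{G,V,R\}$, the risk $\mathcal R_X(\wt)$ is the supremum of $\E|\wt-\theta|$ over $P\in\cP$ and over the contamination. In scheme \textbf{R}, the supremum over the changes is taken inside the expectation.

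The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\psi,k,\alpha,\beta,c_0,C_0$. For a signed measure, $\|\cdot\|$ is the mass of its variation. If $I\subset[0,1]^k$, then $|I|$ is its volume and $Q(I)$ means $Q(\bz\in I)$.

\section{Minimax rates when outliers and missing data arise}

Define
$$r_V=\rho_n+\eps,\qquad r_G=r_V+\Big(\frac{\eps}{n\log n}\Big)^{s/(s+k)},\qquad r_R=r_V+\Big(\frac{\eps}{n}\Big)^{s/(s+k)}.$$

\begin{res}{Theorem 3.1}
Let $\alpha,\beta>0$ and $X\in\{G,V,R\}$. The following hold for all large $n$, uniformly in $0\le\eps\le1/2$.
\begin{itemize}
\item[a)] Let $c_0$ be small enough and $C_0$ large enough in terms of $\psi,k,\alpha,\beta$. Then every estimator satisfies $\mathcal R_X(\wt)\gtrsim r_X$. This remains true if $\bz$ is known to be uniform and $e$ to be standard normal. In scheme \textbf{R} it remains true if only observed responses may be changed.
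\item[b)] If $\alpha\le\beta$ or $s\ge k/2$, there is an estimator, not depending on $\eps$, with $\mathcal R_X(\wt)\lesssim r_X$. The same estimator serves for \textbf{G} and \textbf{V}.
\end{itemize}
\end{res}

\rem{3.1} When $s\ge k/2$, all three rates have order $n^{-1/2}+\eps$. Now let $s<k/2$ and $\alpha\le\beta$. The clean rate $\rho_n$ is retained exactly when the number $n\eps$ of outliers is at most of order
$$n\rho_n\ \text{ in \textbf{V}},\qquad \rho_n^{-1}\log n\ \text{ in \textbf{G}},\qquad \rho_n^{-1}\ \text{ in \textbf{R}}.$$
A harder problem therefore tolerates more vertical outliers but fewer gross errors. For $k=8$ and $\alpha=\beta=1$, the three numbers are $n^{2/3}$, $n^{1/3}\log n$ and $n^{1/3}$.

\rem{3.2} The proof of b) does not use \eqref{model}, while a) holds with known normal errors. So independence of the errors, on which convolution estimators rest, does not improve these rates. The upper bound $r_G$ holds for every $Q$ with $\|Q-P\|\le2\eps$.

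\section{A robust estimator attaining the rates}

We first estimate $\lambda=\lambda(a)$ for a fixed $a$. Let $W(o)=(1,\delta,\delta\psi(y-a))$. By \eqref{mar},
$$g=(g_1,g_2,g_3):=f\,\E(W\mid\bz)=(f,\,fp,\,fpr_a),\qquad \lambda=\int \frac{g_1g_3}{g_2}.$$
Records with $\bz\notin[0,1]^k$ are ignored. Polynomials in $\bz$ always have degree at most $\lceil\max(\alpha,\beta)\rceil$.

\subsection{Local approximation and pilot}

For $K$ a power of $2^k$, let $\cD_K$ be the partition of $[0,1]^k$ into $K$ dyadic cubes. We call $K$ a level. Fix an orthonormal basis of the polynomials on the unit cube. Let $\phi_I$ be its copy on the cube $I$, obtained by rescaling the argument, and zero outside $I$. Put
$$u_I=\frac1{|I|}\int\phi_Ig_1,\qquad A_I=\frac1{|I|}\int\phi_I\phi_I^{\top}g_2,\qquad v_I=\frac1{|I|}\int\phi_Ig_3,$$
$$T_I=u_I^{\top}A_I^{-1}v_I,\qquad \Delta_I=2^{-k}\sum_{I'}T_{I'}-T_I,$$
where $I'$ runs over the $2^k$ children of $I$. Both $T_I$ and $\Delta_I$ are rational functions of a vector $m_I(g)$. Its first coordinate is $m_1=|I|^{-1}\int_Ig_1$, and the others are the entries of $u,A,v$ for $I$ and its children. We have $m_I(g)=m_I(P)$, where
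$$m_I(Q)=|I|^{-1}\int\chi_I\,dQ.$$
Here $\chi_I(o)$ is a known, uniformly bounded function that vanishes for $\bz\notin I$ and has first coordinate $\ind\{\bz\in I\}$.

Let $\tn=n/4$ and draw independent Poisson variables $N',N''$ with mean $\tn$. The first $N'$ records form the pilot sample and the next $N''$ form the main sample. If $N'+N''>n$, estimate $\lambda$ by zero.

Divide $[0,1]^k$ into dyadic cubes $B$ of side $b\asymp n^{-1/(2\beta+k)}$, called blocks. On each block compute from the pilot sample
$$\widetilde g(\bz)=\frac1{\tn|B|}\sum_iW(o_i)\,\phi_B(\bz_i)^{\top}\phi_B(\bz).$$
The pilot $\wg$ is the $L^2(B)$ projection of $\widetilde g$ onto the convex set of polynomial triples with $|g_j|\le2C_0$ and $g_2\ge c_0^2/2$ on $B$.

\subsection{Damped $U$-statistics}

Take $t=1$ if $s\ge k/2$ or if the scheme is \textbf{R}. Otherwise take $t=c\log n$, with $c>0$ so small that
\begin{equation}\label{t}
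\ee^{3t}\le\min\{\sqrt n\rho_n,\ 1/\rho_n\}.
\end{equation}
Let $K_0$ be the smallest level with $t\tn/K_0\le1/(4C_0)$, so that $K_0\asymp nt$. Put $K_1=K_0$ if $s\ge k/2$. Otherwise let $K_1$ be the largest level not exceeding $n^{2k/(k+2s)}$. Fix an integer $M\ge3$ with $M\beta/(2\beta+k)>1/2$, and define
$$w(x)=\sum_{j\ge0}\frac{(2M)!\,(-x)^j}{j!\,(j+2M)!},\qquad
\omega(N)=\sum_{j=0}^N\binom Nj\frac{(2M)!\,(-t)^j}{(j+2M)!}.$$
If $N$ is Poisson with mean $x$, then $\E\omega(N)=w(tx)$.

Let $I\in\cD_J$ with $J\ge K_0$, and put $\ell=\tn/J$. For large $n$, the cube $I$ lies in one block. Let $F$ be $T_I$ or $\Delta_I$, and let $2\le q\le M$. Denote by $R$ the Taylor polynomial of degree $q$ of
$$\widetilde F(m)=F(m)/w(t\ell m_1)$$
at $m_I(\wg)$. Write $R(m)=\sum_{j=0}^qR_j(m,\dots,m)$ with symmetric $j$-linear forms $R_j$. If $o_1,\dots,o_N$ are the records of the main sample with $\bz\in I$, set
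\begin{equation}\label{U}
U_I(F,q)=\sum_{j=0}^{\min(q,N)}\frac{\omega(N-j)}{\ell^{j}}\sum_{i_1,\dots,i_j\ \rm distinct}R_j\big(\chi_I(o_{i_1}),\dots,\chi_I(o_{i_j})\big).
\end{equation}
The weight $\omega$ multiplies the mean of this statistic by $w(t\ell m_1)$. In a clean cell, that factor cancels the denominator of $\widetilde F$. In a cell with too much mass, it suppresses the growth of $R$.

\subsection{The location estimator}

For each level $K_0\le K\le K_1$, let
\begin{equation}\label{lamK}
\wl_K=\frac1{K_0}\sum_{I\in\cD_{K_0}}U_I(T_I,M)+\sum_{K_0\le J<K}\frac1J\sum_{I\in\cD_J}U_I(\Delta_I,q_J),
\end{equation}
where $q_J=3$ if $J^2\le nK$ and $q_J=2$ otherwise. We call the first sum the base term.

The best $K$ depends on $\eps$, so we combine the levels by a variant of the method of Lepski (1991). Let $C_1$ be the constant in \eqref{bias} below. Start with $\Lambda_{K_0}=\wl_{K_0}$, and let $\Lambda_{2^kK}$ be the point of $[\Lambda_K-C_1K^{-s/k},\Lambda_K+C_1K^{-s/k}]$ nearest to $\wl_{2^kK}$. Let $\wl(a)$ be $\Lambda_{K_1}$ truncated to $[-1,1]$. As in the rearrangement of Chernozhukov \textsl{et al.} (2010), define
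$$\wt=-1+\int_{-1}^1\ind\{\wl(a)>0\}\,da.$$
Averaging $\wt$ over $(N',N'')$ removes the randomization without increasing the risk.

\begin{res}{Theorem 4.1}
Assume \eqref{mar}, \textbf{A1}, \textbf{A2}, and that $\alpha\le\beta$ or $s\ge k/2$. Under scheme $X$, for large $n$ and all $|a|\le1$,
$$\big[\E\{\wl(a)-\lambda(a)\}^2\big]^{1/2}\lesssim r_X,$$
with the supremum over the changes inside the expectation in scheme \textbf{R}. If \textbf{A3} also holds, then $\mathcal R_X(\wt)\lesssim r_X$.
\end{res}

\rem{4.1} The first bound uses only that the score is bounded and has an $\alpha$-H\"older conditional mean. With that smoothness, it applies equally to the marginal distribution function at a point and to the mean of a bounded response. Applied to both treatment arms, it covers the average treatment effect for bounded outcomes.

\section{Final Remarks}

When $s<k/2$, no choice of score or weights can reduce the cost of gross errors to a bias of order $\eps$. The responsible outliers need not be isolated in the covariate space: those in our lower bound lie inside the support of $\bz$ and arrive in small clusters.

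For $\alpha>\beta$ with $s<k/2$, we prove only the lower bounds. The clean upper bound of Robins \textsl{et al.} (2017) also needs an extra smoothness condition that can fail there. Our estimator uses $\alpha,\beta,c_0,C_0$, and we have not treated an estimated scale or a redescending score. The constants have not been optimized, and no claim is made about small samples.

{\small
\section*{References}
\begin{description}\itemsep0pt
\item Acharya, J.; Sun, Z. and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. \textsl{International Conference on Machine Learning}.
\item Bianco, A.; Boente, G.; Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2020). Robust location estimators in regression models with covariates and responses missing at random. arXiv:2005.03511.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \textsl{Annals of Statistics}, \textbf{23}, 11-29.
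\item Canonne, C.; Hopkins, S.; Li, J.; Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \textsl{Foundations of Computer Science}.
\item Canonne, C.; Jain, A.; Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. \textsl{Conference on Learning Theory}. arXiv:2106.13414.
\item Cantoni, E. and de Luna, X. (2018). Robust semiparametric inference with missing data. arXiv:1803.08764.
\item Chen, M.; Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textsl{Annals of Statistics}, \textbf{46}, 1932-1960.
\item Chernozhukov, V.; Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \textsl{Econometrica}, \textbf{78}, 1093-1125.
\item Harada, K. and Fujisawa, H. (2021). Outlier-resistant estimators for average treatment effect in causal inference. arXiv:2106.13946.
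\item Huber, P. (1964). Robust estimation of a location parameter. \textsl{Annals of Mathematical Statistics}, \textbf{35}, 73-101.
\item Kania, L.; Manole, T.; Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \textsl{Annals of Statistics}, \textbf{24}, 485-507.
\item Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. \textsl{Theory of Probability and its Applications}, \textbf{35}, 454-466.
\item Molina, J.; Sued, M.; Valdora, M. and Yohai, V. (2017). Robust doubly protected estimators for quantiles with missing data. arXiv:1707.01951.
\item Orlitsky, A.; Suresh, A. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \textsl{Proceedings of the National Academy of Sciences}, \textbf{113}, 13283-13288.
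\item Robins, J.; Li, L.; Mukherjee, R.; Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \textsl{Annals of Statistics}, \textbf{45}, 1951-1987.
\item Robins, J.; Tchetgen Tchetgen, E.; Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textsl{Electronic Journal of Statistics}, \textbf{3}, 1305-1321.
\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111-132.
\item Szeg\H{o}, G. (1975). \textsl{Orthogonal Polynomials}. American Mathematical Society, 4th edition.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \textsl{IEEE Transactions on Information Theory}, \textbf{62}, 3702-3720.
\end{description}}

\appendix
\setcounter{equation}{0}
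\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

\subsection{Upper bounds}

Let $\|Q-P\|\le2\eps$. We treat the pilot and main samples as independent Poisson processes with intensity $\tn Q$. After extending the data to an infinite i.i.d.\ sequence, this changes the estimator only on the exponentially unlikely event $N'+N''>n$. Put $\gamma=\min(\alpha,\beta)$ and $\eta=b^\beta\log n$. Write $\mathrm{dist}_I$ for the uniform distance on $I$ to the polynomials with complex coefficients.

\begin{res}{Lemma A.1}
Let $g$ be any bounded complex triple on $I$ with $\mathrm{Re}\,g_2\gtrsim1$ and $|g_2|\lesssim1$. Then $|T_I(g)|\lesssim\sup|g_1|\sup|g_3|$ and
$$\Big|\frac1{|I|}\int_I\frac{g_1g_3}{g_2}-T_I(g)\Big|+|\Delta_I(g)|\lesssim \mathrm{dist}_I(g_1/g_2)\,\mathrm{dist}_I(g_3/g_2).$$
\end{res}

\pf{Proof} Since $\mathrm{Re}(x^*A_Ix)\gtrsim|x|^2$, the matrix $A_I^{-1}$ is bounded. This gives the first claim. For fixed $g_2$, the difference $|I|^{-1}\int_Ig_1g_3/g_2-T_I$ is thus a bounded bilinear form in $(g_1/g_2,g_3/g_2)$. It vanishes when either argument is a polynomial. For instance, if $g_1=g_2\,\phi_I^\top x$, then $u_I=A_Ix$ and $T_I=x^\top v_I$. We may therefore subtract a polynomial from each argument. Finally, $\Delta_I$ is this form for $I$ minus its average over the children. \fin

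For the true $g$ the two ratios are $1/p$ and $r_a$. Hence
\begin{equation}\label{approx}
\Big|K^{-1}\sum_{I\in\cD_K}T_I(g)-\lambda\Big|\lesssim K^{-s/k}.
\end{equation}

\begin{res}{Lemma A.2}
Condition on the pilot. Let $U_I$ be as in \eqref{U} and put $\Phi_I(m)=w(t\ell m_1)R(m)$. Then:
\begin{itemize}
\item[a)] $\E U_I=\Phi_I(m_I(Q))$, and $|\Phi_I(m_I(Q))-\Phi_I(m_I(P))|\lesssim(t\ell)^{1-q}\,|Q-P|(I)/|I|$.
\item[b)] $|U_I|\lesssim1+\ee^t\ell^{-q}\,\ind\{N\ge1\}$.
\item[c)] If $t^2\ell\le1$ and $Q(I)\le2C_0|I|$, then $\E U_I^2\lesssim\ell^{-q}$.
\end{itemize}
\end{res}

\pf{Proof} The vectors $m_I(\wg)$ lie in a fixed compact convex set on which the matrices $A$ have eigenvalues at least $c_0^2/2$ and $|t\ell m_1|\le1/2$. Also, $|w-1|\le1/2$ on the complex unit disc. So the forms $R_j$ are uniformly bounded and uniformly Lipschitz in $\wg$.

Let $\mathsf J_i$ denote the Bessel functions and $\mathsf L_N^{(i)}$ the Laguerre polynomials. Comparing series gives
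$$w(x)=(2M)!\,x^{-M}\mathsf J_{2M}(2\sqrt x),\qquad w'(x)=-(2M)!\,x^{-M-1/2}\mathsf J_{2M+1}(2\sqrt x),$$
and $\omega(N)=\mathsf L_N^{(2M)}(t)/\binom{N+2M}{N}$. Formula (5.4.1) of Szeg\H{o} (1975) states that
$$\mathsf L_N^{(2M)}(t)=\frac{\ee^tt^{-M}}{N!}\int_0^\infty\ee^{-x}x^{N+M}\mathsf J_{2M}(2\sqrt{xt})\,dx.$$
Since $|\mathsf J_i|\le1$ on the real line and $t\ge1$, we obtain
\begin{equation}\label{special}
|w(x)|+|w'(x)|\lesssim(1+x)^{-M}\quad(x\ge0),\qquad|\omega(N)|\lesssim\ee^t(N+1)^{-M}.
\end{equation}

a) The count $N$ is Poisson with mean $x=\tn Q(I)=\ell m_1$. With $(N)_j=N!/(N-j)!$,
\begin{equation}\label{shift}
\E\{(N)_j\,G(N-j)\}=x^j\,\E G(N)
\end{equation}
for any function $G$ of at most exponential growth. Conditioning on $N$ and taking $G=\omega$ gives the formula for $\E U_I$. Both $m_I(P)$ and $m_I(Q)$ lie in a convex cone $\{|m|\le Cm_1\}$. Put $\tau=t\ell\le1$. On this cone, \eqref{special} and $1+m_1\le(1+\tau m_1)/\tau$ give
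$$|\nabla\Phi_I(m)|\lesssim\{(1+m_1)^{q-1}+\tau(1+m_1)^q\}(1+\tau m_1)^{-M}\lesssim\tau^{1-q}.$$
As $\chi_I$ is bounded, a) follows.

b) By \eqref{special}, $(N)_j|\omega(N-j)|\lesssim\ee^t$ for $j\le M$. If $N=0$, then $U_I=R_0$.

c) We have $|\omega(N)|\le(1+t)^N$ and $x\lesssim\ell$. By \eqref{shift},
$$\E\{(N)_j^2\,\omega(N-j)^2\}=x^j\,\E\{(N+j)_j\,\omega(N)^2\}\lesssim x^j\,\E(8t^2)^N\le x^j\ee^{8t^2x}\lesssim\ell^j.$$
So the $j$th term of \eqref{U} has second moment $\lesssim\ell^{-j}\le\ell^{-q}$. \fin

\begin{res}{Lemma A.3}
Let $\alpha\le\beta$ or $s\ge k/2$. There is an event $\cE$, determined by the pilot sample, with $\prob(\cE^c)\lesssim1/n$, on which
$$\sum|I|\,\big|\Phi_I(m_I(P))-F(m_I(P))\big|\lesssim K^{-s/k}+n^{-1/2}+\eps$$
for all $K_0\le K\le K_1$. The sum runs over all the terms $U_I(F,q)$ of \eqref{lamK}.
\end{res}

\pf{Proof} Let $\cE$ be the event that $\sup_B|\widetilde g-\E\widetilde g|\le\eta\{1+Q(B)/|B|\}$ for every block. The coefficients of $\widetilde g$ are Poisson sums with jumps $\lesssim b^{2\beta}$ and variances $\lesssim b^{2\beta}Q(B)/|B|$. Bernstein's inequality gives $\prob(\cE^c)\lesssim b^{-k}\exp(-c\log^2n)$.

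Put $d_B=|Q-P|(B)/|B|$ and $d=\min(1,\eta+d_B)$. Let $\Pi g$ be the $L^2(B)$ projection of $g$ onto the polynomials. For large $n$ it belongs to the convex set defining $\wg$. Since $|\E\widetilde g-\Pi g|\lesssim d_B$, on $\cE$ we have $|\wg-\Pi g|\lesssim d$.

Rescale $B$ to the unit cube. Taylor's theorem and the equivalence of norms on polynomials give, in the rescaled norms,
$$\|g_1-\wg_1\|_\beta+\|g_2-\wg_2\|_\beta\lesssim d,\qquad\|g_3-\wg_3\|_\gamma\lesssim d+b^\gamma.$$
Consider $g^\zeta=\wg+\zeta(g-\wg)$ for complex $|\zeta|\le c/d$, with $c$ small. Then $\mathrm{Re}\,g_2^\zeta\ge c_0^2/4$, $|g_1^\zeta|\le3C_0$, and
$$\|g_1^\zeta/g_2^\zeta\|_\beta\lesssim1,\qquad\|g_3^\zeta/g_2^\zeta\|_\gamma\lesssim1+b^\gamma/d.$$
Let $I\subset B$ have side $h$. Put $\sigma=(h/b)^{\beta+\gamma}$ if $F=\Delta_I$, and $\sigma=1$ if $F=T_I$. By Lemma A.1, the function $\zeta\mapsto\widetilde F(m_I(g^\zeta))$ is holomorphic on this disc and is bounded there by $C(1+b^\gamma/d)\sigma$. Its Taylor polynomial of degree $q$ at zero takes the value $R(m_I(P))$ at $\zeta=1$. If $c/d\ge2$, Cauchy's estimates yield
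\begin{equation}\label{trunc}
|\Phi_I(m_I(P))-F(m_I(P))|\lesssim d^{\,q}(d+b^\gamma)\,\sigma.
\end{equation}
If $c/d<2$, then $d\asymp1$. Each of the first $q+1$ Taylor coefficients is then $O(\sigma)$, and so is $F(m_I(P))$ by Lemma A.1. Thus \eqref{trunc} holds in all cases.

On blocks with $d_B>\eta$, the bound \eqref{trunc} is $\lesssim d_B\sigma$. These blocks contribute $O(\eps)$ in total, because $\sum_B|B|d_B\le2\eps$ and $\sigma$ decreases geometrically with the level.

On the other blocks $d\le2\eta$, and the base term contributes $O(\eta^M)=O(n^{-1/2})$. This finishes the case $s\ge k/2$. Otherwise $\gamma=\alpha$, and level $J$ contributes $O(\eta^{q_J-1}J^{-s/k}\log^2n)$. As $\beta\ge s/2$,
$$\frac{\beta}{2\beta+k}\ge\frac{s}{2(s+k)}>\frac{s}{2k}\cdot\frac{k-2s}{k+2s}.$$
Hence $\eta\log^2n\lesssim(n/K_1)^{s/(2k)}\le(n/K)^{s/(2k)}$. The levels with $q_J=3$ contribute $\lesssim(n/K)^{s/k}n^{-s/k}$. Those with $q_J=2$ contribute $\lesssim(n/K)^{s/(2k)}(nK)^{-s/(2k)}$. Both quantities equal $K^{-s/k}$. \fin

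\pf{Proof of Theorem 4.1} With $\ell=\tn/J$, the choice of $q_J$ gives the geometric sums
\begin{equation}\label{sums}
\sum_{K_0\le J<K}(t\ell)^{1-q_J}\lesssim\frac K{nt},\qquad
\sum_{K_0\le J<K}\ell^{1-q_J}\lesssim\frac Kn,\qquad
\sum_{K_0\le J<K}\ell^{(1-q_J)/2}\lesssim\sqrt{\frac Kn}.
\end{equation}
In the base term, $t\ell\asymp1$.

\smallskip\noindent\textsl{Bias.} If each $U_I(F,q)$ in \eqref{lamK} is replaced by $F(m_I(P))$, the sum telescopes to $K^{-1}\sum_{I\in\cD_K}T_I(g)$. By \eqref{approx}, Lemma A.2 a), Lemma A.3 and \eqref{sums}, there is a constant $C_1$ such that, on $\cE$,
\begin{equation}\label{bias}
|\E(\wl_K\mid\text{pilot})-\lambda|\le C_1\Big(K^{-s/k}+n^{-1/2}+\frac{\eps K}{nt}\Big).
\end{equation}

\smallskip\noindent\textsl{Variance.} Given the pilot, the summands within the base term, and within each level, are independent. In the base term and at levels with $t^2\ell>1$ we have $\ell^{-1}\lesssim t^2$. By Lemma A.2 b), their standard deviations add up to $O(\ee^tt^{2M}n^{-1/2})$.

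At any other level, call $I$ heavy if $Q(I)>2C_0|I|$. A heavy cube has $Q(I)\le2|Q-P|(I)$, so the heavy cubes have total mass at most $4\eps$. Apply Lemma A.2 b) to them and Lemma A.2 c) to the rest. The variance of level $J$ is then
$$\lesssim J^{-1}\ell^{-q_J}+J^{-2}\ee^{2t}\ell^{-2q_J}n\eps\asymp n^{-1}\big(\ell^{1-q_J}+\ee^{2t}\eps\,\ell^{2-2q_J}\big).$$
Adding standard deviations and using \eqref{sums},
\begin{equation}\label{sd}
\mathrm{sd}(\wl_K\mid\text{pilot})\lesssim\frac{\ee^{2t}}{\sqrt n}+\frac{\sqrt K}n+\frac{\ee^t\sqrt\eps\,K}{n^{3/2}}.
\end{equation}
The last term is at most $\eps K/(nt)+t\ee^{2t}K/n^2$. Moreover $t\ee^{2t}K/n^2\lesssim\sqrt K/n$, by $\sqrt{K_1}/n\lesssim\rho_n$ and the choice of $t$.

\smallskip\noindent\textsl{Combining the levels.} Put $x_K=(|\wl_K-\lambda|-C_1K^{-s/k})_+$ and $\bar x_K=\max_{J\le K}x_J$. We claim that $|\Lambda_K-\lambda|\le C_1K^{-s/k}+\bar x_K$. This is clear for $K_0$. If it holds for $K$, the interval defining $\Lambda_{2^kK}$ contains a point within $\bar x_K$ of $\lambda$. The value $\Lambda_{2^kK}$ lies between that point and $\wl_{2^kK}$, which proves the claim at the next level. The steps after level $K$ move $\Lambda$ by $O(K^{-s/k})$ in total. So, for every $K$ and every data set,
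\begin{equation}\label{lep}
|\wl(a)-\lambda|\lesssim K^{-s/k}+\bar x_K.
\end{equation}
On $\cE$, bound $\bar x_K$ by the largest excess bias plus the sum of the absolute centred errors over $J\le K$. There is one level if $s\ge k/2$, and there are $O(\log n)$ otherwise. Off $\cE$ the error is at most 2. By \eqref{bias}, \eqref{sd} and the choice of $t$,
\begin{equation}\label{oracle}
\big[\E\{\wl(a)-\lambda\}^2\big]^{1/2}\lesssim\rho_n+\min_{K_0\le K\le K_1}\Big(K^{-s/k}+\frac{\eps K}{nt}\Big)\lesssim\rho_n+\eps+\Big(\frac\eps{nt}\Big)^{s/(s+k)}.
\end{equation}
For the last step take the admissible level nearest to $(nt/\eps)^{k/(s+k)}$, and note that $K_1^{-s/k}\lesssim\rho_n$ and $K_0\asymp nt$. This proves the bound for \textbf{G} when $s<k/2$. When $s\ge k/2$, use also $(\eps/n)^{s/(s+k)}\le\eps+n^{-s/k}$.

\smallskip\noindent\textsl{Vertical outliers.} There are no heavy cubes, so the last term of \eqref{sd} is absent. Write $m=(m',v)$, where $v$ collects the moments of $g_3$. Then $m'$ is the same under $P$ and $Q$. The projection defining $\wg$ acts on each component separately, so on $\cE$ the pilot value of $m'$ has error $O(\eta)$.

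Now $\widetilde F(m)=c(m')^\top v$ for a smooth function $c$. The polynomial $R$ is affine in $v$, and its slope is the Taylor polynomial of $c$ of degree $q-1$, which equals $c(m')+O(\eta)$. Therefore
$$\Phi_I(m_I(Q))-\Phi_I(m_I(P))=F(m_I(Q))-F(m_I(P))+O\big(\eta\,|Q-P|(I)/|I|\big).$$
The differences of $F$ telescope to $K^{-1}\sum_{I\in\cD_K}\{T_I(m_I(Q))-T_I(m_I(P))\}=O(\eps)$. The remainders add up to $O(\eps\eta\log n)=O(\eps)$. Thus $\eps K/(nt)$ in \eqref{bias} can be replaced by $O(\eps)$. Taking $K=K_1$ in \eqref{lep} gives $r_V$.

\smallskip\noindent\textsl{Replacement.} Here $t=1$. Except with probability $O(1/n)$, the clean main sample has $O(n|B|)$ records in every block. Work on this event, and first change the pilot sample. If $n_B$ records leave or enter $B$, the pilot there moves by $O(n_B/(n|B|))$. The forms $R_j$ are Lipschitz in the pilot, so each $U_I$ with $I\subset B$ moves by at most this amount times $C(1+\ell^{-q}\ind\{N\ge1\})$. Summing over cubes and blocks, a level moves by $O(\ell^{1-q}\sum_Bn_B/n)=O(\eps\ell^{1-q})$.

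Next change the main sample. Each changed record affects at most two cubes per level. By Lemma A.2 b), a level moves by $O(n\eps J^{-1}\ell^{-q})=O(\eps\ell^{1-q})$. By \eqref{sums}, every $\wl_K$ is thus within $O(\eps K/n)$ of its clean value, for all allowed changes at once. Together with \eqref{lep} and the bounds for $Q=P$, this gives \eqref{oracle} with $t=1$, which is $r_R$.

\smallskip\noindent\textsl{The location parameter.} We have $\theta=-1+\int_{-1}^1\ind\{a<\theta\}\,da$. By \textbf{A3},
$$|\wt-\theta|\le\int_{-1}^1\ind\{|\wl(a)-\lambda(a)|\ge c_0|a-\theta|\}\,da.$$
Chebyshev's inequality gives $\mathcal R_X(\wt)\lesssim\int_{\mathbb R}\min(1,r_X^2/x^2)\,dx\lesssim r_X$. \fin

\subsection{Lower bounds}

From now on $\bz$ is uniform, $\mu$ depends only on $\bz$, and $e$ is standard normal with density $\varphi$. The covariate $\bx^{(m)}$ is constant and is omitted.

Divide $[0,1]^k$ into cubes $I$ of side $h$, with $1/h$ an integer. Fix a nonzero $C^\infty$ function $0\le\kappa\le1$ supported in the interior of the unit cube, and let $\kappa_I$ be its copy on $I$. Independently in each cube, draw independent variables $Y,Y'$ uniform on $[-1,1]$. For $\bz\in I$, write $A=h^\alpha\kappa_I(\bz)$, $B=h^\beta\kappa_I(\bz)$ and $S_B(x)=x+B(x^2-1)/2$. Define two priors by
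$$p(\bz)=\frac{1+BY}2,\qquad\mu(\bz)=\begin{cases}AY'&\text{under prior 0},\\ AS_B(Y)&\text{under prior 1}.\end{cases}$$
The map $S_B$ sends $[-1,1]$ onto itself and has derivative $1+Bx$. Hence, for bounded $G$,
\begin{equation}\label{tilt}
\E\{(1+BY)\,G(S_B(Y))\}=\E G(Y)=\E\{(1+BY)\,G(Y')\}.
\end{equation}
Let $\nu$ be the density of $(\delta,\delta y)$ given $\bz\in I$. It equals $1-p(\bz)$ if $\delta=0$, and $p(\bz)\varphi(y-\mu(\bz))$ if $\delta=1$. We also write $\nu$ for the law of a record given $\bz\in I$. Let $\nu_*$ correspond to $p=1/2$, $\mu=0$, and let $\nu_{j,N}=\E_j\nu^{\otimes N}$ be the average under prior $j$.

\begin{res}{Lemma A.4}
Let $s<k/2$ and $h\to0$, with $c_0$ small and $C_0$ large enough.
\begin{itemize}
\item[a)] Both priors are supported in $\cP$. For some $c>0$, with probability tending to one, $\theta\ge-ch^s$ under prior 0 and $\theta\le-2ch^s$ under prior 1. The same holds if each cube is independently reset to $\nu_*$ with probability at most $1/2$.
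\item[b)] $\nu_{0,1}=\nu_{1,1}$ and, for all $N$,
$$|\nu_{0,N}-\nu_{1,N}|\le C^Nh^s\prod_{i=1}^N\nu_*(o_i)\,\ee^{2|\delta_iy_i|},\qquad\nu_{0,N}\ge C^{-N}\prod_{i=1}^N\nu_*(o_i)\,\ee^{-2|\delta_iy_i|}.$$
\end{itemize}
\end{res}

\pf{Proof} a) The function $\Psi(x)=\E\psi(x+e)$ is odd, has bounded derivatives of all orders, and satisfies $\Psi'>0$. We have $r_a=\Psi(\mu-a)$, and $\|\mu\|_\alpha$ and $\|p\|_\beta$ are bounded. This gives \textbf{A1} to \textbf{A3}, with $-\lambda'\asymp1$ on $[-1,1]$. In particular, $\theta$ has the sign and the order of magnitude of $\lambda(0)=\int\Psi(\mu)$.

Under prior 0, $\E\lambda(0)=0$. Under prior 1, by \eqref{tilt},
$$\E\Psi(AS_B(Y))=-B\,\E\{Y\Psi(AS_B(Y))\}=-AB\{\Psi'(0)/3+o(1)\},$$
so $-\E\lambda(0)\asymp h^s$. Resetting cubes reduces this by at most one half. In all cases the cubes are independent, and $\lambda(0)$ has variance $O(h^{k+2\alpha})=o(h^{2s})$, since $2\beta<k$.

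b) The equality follows from \eqref{tilt}, and the lower bound from $|\mu|\le1$ and $1/4\le p\le3/4$. For the upper bound, replace $h^\alpha$ and $h^\beta$ by complex variables $\zeta_1,\zeta_2$ in the unit disc. Then $|\mu|\le3/2$, so $\nu_{0,N}-\nu_{1,N}$ is holomorphic and bounded by $C^N\prod\nu_*(o_i)\ee^{2|\delta_iy_i|}$. It vanishes if $\zeta_1=0$ or $\zeta_2=0$, because the priors then coincide. Schwarz's lemma in each variable gives the factor $|\zeta_1\zeta_2|=h^s$. \fin

The next lemma shows that small clusters of outliers can reproduce any prescribed moments.

\begin{res}{Lemma A.5}
Let $L\ge2$, let $\Omega$ be a Borel subset of a Euclidean space, and let $D_N$ be a finite symmetric signed measure on $\Omega^N$ for $1\le N\le L$. There is a finite signed measure $\Gamma$ on the positive measures $\xi$ on $\Omega$ with $1/(20L)\le\|\xi\|\le L/20$ such that
$$\int\xi^{\otimes N}\,d\Gamma=D_N\quad(1\le N\le L),\qquad\int\|\xi\|\,d|\Gamma|\le\sum_{N=1}^LC^NL^{N-1}\|D_N\|,$$
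where $C$ is an absolute constant.
\end{res}

\pf{Proof} Put $x_0=1/(20L)$. By Bernstein's inequality, a polynomial of degree less than $L$ bounded by one on $[-1,1]$ is bounded at a complex point $\zeta$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^L$. The increasing affine map of $[x_0,L^2x_0]$ onto $[-1,1]$ sends the disc $|x|\le x_0$ into $|\zeta+1|\le4/(L^2-1)$. There the bound is at most $(1+C/L)^L\le\ee^C$.

By Cauchy's estimate, the coefficient of $x^{N-1}$ in a polynomial of degree less than $L$ is therefore at most $Cx_0^{1-N}$ times its maximum modulus on $[x_0,L^2x_0]$. The Hahn--Banach and Riesz theorems give a signed measure $\sigma_N$ on this interval with
$$\int x^{i-1}\,d\sigma_N=\ind\{i=N\}\quad(1\le i\le L),\qquad\|\sigma_N\|\le Cx_0^{1-N}.$$

Given $o_1,\dots,o_N$ and a nonempty $S\subset\{1,\dots,N\}$, let $\pi_S$ be the empirical law of $(o_i)_{i\in S}$. By inclusion and exclusion, the symmetrization of the point mass at $(o_1,\dots,o_N)$ equals
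$$\frac1{N!}\sum_S(-1)^{N-|S|}\,|S|^N\,\pi_S^{\otimes N}.$$
Integrating against $D_N$ gives $D_N=\int\pi^{\otimes N}dE_N(\pi)$, where $E_N$ is a signed measure on probability laws and $\|E_N\|\le(2\ee)^N\|D_N\|$. Let $\Gamma$ be the sum over $N$ of the images of $x^{-1}\sigma_N(dx)E_N(d\pi)$ under $(x,\pi)\mapsto x\pi$. The $N$th summand has $N$th moment $D_N$, and its other moments of orders $1,\dots,L$ vanish. It contributes at most $\|\sigma_N\|\|E_N\|$ to $\int\|\xi\|\,d|\Gamma|$. \fin

\pf{Proof of Theorem 3.1} Part b) is contained in Theorem 4.1. We prove a) one term at a time, using the usual reduction to testing. Suppose that two priors separate $\theta$ as in Lemma A.4 a), that their contaminations are admissible with probability at least $9/10$, and that the resulting laws of the data differ by at most $1/2$ in norm. Then every estimator has risk $\gtrsim h^s$.

\smallskip\noindent\textsl{The terms $n^{-1/2}$ and $\eps$.} Take $p=1/2$ and $\mu$ constant, so that $\theta=\mu$. Comparing $\mu=0$ with $\mu=cn^{-1/2}$ gives the first term. The laws $N(0,1)$ and $N(\eps/10,1)$ can be coupled so that they differ with probability at most $\eps/20$. They therefore have a common $\eps$-contamination, which gives the term $\eps$ for \textbf{V} and \textbf{G}. For \textbf{R}, Markov's inequality shows that the coupled samples differ in at most $\eps n$ responses with probability at least $19/20$.

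Since $(\eps/n)^{s/(s+k)}\le\eps+n^{-s/k}$, the proof is complete if $s\ge k/2$. Assume $s<k/2$ from now on.

\smallskip\noindent\textsl{The term $\rho_n$.} If $nh^k\le1$, the number $N$ of records in a cube is binomial and, for fixed $C\ge1$,
\begin{equation}\label{pairs}
\E\big[C^N\ind\{N\ge2\}\big]\le\E\{(N)_2\,C^N\}\lesssim(nh^k)^2.
\end{equation}
Condition on $\bz_1,\dots,\bz_n$. The cubes are then independent under both priors. By Lemma A.4 b), the $\chi^2$ divergence in one cube is at most $C^Nh^{2s}\ind\{N\ge2\}$. The squared Hellinger distance is bounded by the $\chi^2$ divergence and is subadditive over products. For the whole sample it is thus $\lesssim n^2h^{k+2s}$. Choose $h$ of order $c\,n^{-2/(k+2s)}$ with $c$ small. Then $nh^k\le1$ and $h^s\asymp\rho_n$.

\smallskip\noindent\textsl{The remaining terms.} Put $L=\lceil3\log n\rceil$ for \textbf{G} and $L=1$ for \textbf{R}. We may assume $\{\eps/(nL)\}^{s/(s+k)}\ge\max(\rho_n,\eps)$, which implies $\eps\le(nL)^{-s/k}$. For a small constant $c_*$, let $h$ be the largest reciprocal of an integer not exceeding $c_*\{\eps/(nL)\}^{1/(s+k)}$. Then
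\begin{equation}\label{hchoice}
nLh^k\le c_*^k,\qquad nLh^{k+s}\le c_*^{k+s}\eps,\qquad h^{-k}\lesssim n^2.
\end{equation}
It remains to show that the risk is $\gtrsim h^s$.

\smallskip\noindent\textsl{Replacement.} The variables $(\bz_i,\delta_i)_{i\le n}$ have the same law under both priors. Take them equal, and couple the responses maximally in each cube. Given the $\bz_i$, Lemma A.4 b) shows that the responses in a cube differ with probability at most $C^Nh^s\ind\{N\ge2\}$. By \eqref{pairs} and \eqref{hchoice}, the expected number of differing responses is $\lesssim n^2h^{k+s}\le c_*^{k+s}n\eps$. For small $c_*$, with probability at least $9/10$ each sample is an allowed alteration of the other. The two values of $\theta$ are $ch^s$ apart with probability tending to one, so the risk is $\gtrsim h^s$.

\smallskip\noindent\textsl{Gross errors.} Put $\ell=2nh^k$ and, in each cube,
$$D_N=\ell^N\big\{\E_0(\nu-\nu_*)^{\otimes N}-\E_1(\nu-\nu_*)^{\otimes N}\big\}.$$
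Expanding the powers and using Lemma A.4 b) gives $D_1=0$ and $\|D_N\|\le(C\ell)^Nh^s$. By \eqref{hchoice}, $\ell L$ is small. Lemma A.5 then yields a measure $\Gamma$ with
$$\int\|\xi\|\,d|\Gamma|\lesssim\ell^2Lh^s,\qquad\|\Gamma\|\lesssim(\ell L)^2h^s.$$
In particular $\|\Gamma\|\le1$ for large $n$. Write the Jordan decomposition as $\Gamma=\Gamma_1-\Gamma_0$. Define a modified prior $j$ for the pair $(\nu,\xi)$, independently over the cubes, as the following mixture, with weights divided by $1+\|\Gamma\|$:
\begin{itemize}\itemsep0pt
\item with weight $1$, draw $\nu$ from prior $j$ and put $\xi=0$;
\item with weight $\|\Gamma_j\|$, put $\nu=\nu_*$ and draw $\xi$ from $\Gamma_j/\|\Gamma_j\|$;
\item with weight $\|\Gamma\|-\|\Gamma_j\|$, put $\nu=\nu_*$ and $\xi=0$.
\end{itemize}
The $\nu$'s determine a law $P\in\cP$, and Lemma A.4 a) still separates $\theta$. In each cube, observe a Poisson process with intensity
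$$\ell\nu+\xi=\ell\nu_*+Z,\qquad Z=\ell(\nu-\nu_*)+\xi.$$
We have $\|Z\|\le L/20$. For $1\le N\le L$, the means of $Z^{\otimes N}$ under the two modified priors differ by $(D_N-\int\xi^{\otimes N}d\Gamma)/(1+\|\Gamma\|)=0$.

Finite signed measures on point configurations form a commutative Banach algebra under the convolution $*$ induced by superposition. Let $\mathbf 1$ be the point mass at the empty configuration and $[o]$ the point mass at $\{o\}$. Put $\overline Z=\int([o]-\mathbf 1)\,Z(do)$, so that $\|\overline Z\|\le2\|Z\|$. A Poisson process with finite intensity $\Theta$ has law $\exp_*(\overline\Theta)$. The law of the observation in one cube is therefore
$$\exp_*(\overline{\ell\nu_*})*\sum_{N\ge0}\frac{\E_j\overline Z^{\,*N}}{N!}.$$
Since $\overline Z^{\,*N}$ is a linear image of $Z^{\otimes N}$, the terms with $N\le L$ agree for $j=0,1$. The two laws thus differ in norm by at most
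$$2\sum_{N>L}\frac{(L/10)^N}{N!}\le2\sum_{N>L}\Big(\frac{\ee}{10}\Big)^N\lesssim\ee^{-L}\le n^{-3}.$$
There are $O(n^2)$ cubes, so the laws of the whole process differ by $O(1/n)$.

The whole process has intensity $2nP+\Xi$, where $\Xi$ is the sum of the $\xi$'s. By \eqref{hchoice},
$$\E_j\|\Xi\|\lesssim h^{-k}\ell^2Lh^s\lesssim c_*^{k+s}\,n\eps.$$
For small $c_*$, we have $\|\Xi\|\le2n\eps$ with probability at least $19/20$. On this event, $Q=(2nP+\Xi)/(2n+\|\Xi\|)$ dominates $(1-\eps)P$, so it is an admissible gross-error law. With probability tending to one the process has at least $n$ points. Given $Q$ and the number of points, $n$ of them taken in random order form an i.i.d.\ sample from $Q$. Applying an arbitrary estimator to this sample, the reduction to testing gives
$$\mathcal R_G(\wt)\gtrsim h^s\asymp\{\eps/(n\log n)\}^{s/(s+k)},$$
which completes the proof. \fin

\end{document}
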